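# OPTIMAL DISTRIBUTED SUBSAMPLING WITH A SHARED SEED: AN APPLICATION TO CONTRASTS BETWEEN SITES

Claude

*Autonomous unpublished manuscript*

Monitoring networks observe all their sites at the same times, yet optimal distributed subsampling draws each site's subsample independently. We ask how small the variance can be if the sites share a random seed but cannot see each other's records. We consider all schemes that use nonnegative unbiased weights and treat time blocks independently. Under a sign condition, we find the smallest achievable variance exactly and construct schemes that approach it as the sampling fraction tends to zero. With response-dependent sampling, the condition covers every scalar target at two sites and pairwise differences of a scalar site-specific coefficient at any number of sites. For vector targets at two sites, the construction is optimal within a factor of two. Inverse probability weights are in general suboptimal. In a common-shock model with Gaussian site noise of size $\sigma\to0$, the optimal variance is of order $\sigma^2$ relative to that of the best independent design, and we obtain its exact constant. We also establish asymptotic normality of a one-step quasi decorrelated score estimator under rate conditions on a pilot.

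*Keywords and phrases:* Cluster data, coordinated sampling, optimal subsampling, quasi decorrelated score, submodularity.

## 1. Introduction.

1.1. *Simultaneous records in the Beijing dataset.* Comparing pollution between districts is a basic use of an air quality network. Gao, Wang and Shao (hereafter GWS) estimate regional PM2.5 effects in Beijing by subsampling clusters of six readings. Each region samples independently, with probabilities proportional to the norm of a cluster's influence on the estimator.

Every station in that dataset contributes 5,844 clusters over the same four years. A citywide pollution episode therefore enters all regions at once and tends to cancel from a regional contrast. Independent subsampling destroys this cancellation, because two regions rarely select the same hours. The sites could coordinate their selections, without exchanging records, by agreeing on a random seed. What is the best use of that seed?

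1.2. *Challenges in coordination.* The optimal probabilities of Wang, Zhu and Ma (2018) have been extended to distributed data (Zhang and Wang, 2021; Yu et al., 2022) and longitudinal data (GWS; Li, Zhang and Yuan, 2026). All these designs use independent draws, so the variance is a sum over records and the Cauchy–Schwarz inequality minimizes it.

A shared seed creates a conflict. Each site should favor its own influential clusters, but unequal probabilities make the sites select different times. Moreover, the weight of a selected cluster may now depend on the seed. Probabilities, weights and coupling must be optimized together.

Coordination itself goes back at least to Brewer, Early and Joyce (1972). Cohen and Kaplan (2013) fix a coordinated sampling rule and construct seed-dependent estimators whose second moments are within a constant factor of the best possible. Suresh et al. (2022) use shared randomness to cancel quantization errors. Branchini and Elvira (2024) couple two importance samplers, choosing the marginals first and the coupling second. Schaden and Ullmann (2020) optimize groups and weights when selection does not depend on the data. To our knowledge, the joint optimum under data-dependent selection has not been determined.

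1.3. *Our approach and results.* Section 2 defines the schemes and gives the asymptotic distribution of the estimator. Section 3 contains the main result. Under a sign condition, the smallest variance with $r$ expected clusters is
$$\frac1{4r}\Big\{\int_0^\infty H(t)\,dt\Big\}^2,$$
where $H(t)$ is the value of a submodular minimization problem. One shared uniform number per time block suffices to approach this bound. Under the same condition, the design of GWS is optimal only if there is no cancellation between sites to exploit.

Section 4 evaluates the bound for strongly dependent sites in a common-shock model. There the GWS probabilities and weights lose an unbounded factor, however the sites are coordinated. Uniform sampling is asymptotically best among all inverse probability schemes, and seed-dependent weights can improve on it by an arbitrarily large factor. Section 5 discusses limitations. Proofs are in the Supplementary Material.

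## 2. Coordinated cluster subsampling.

2.1. *Review of the quasi decorrelated score.* In time block $i=1,\ldots,n$, site $k=1,\ldots,K$ records a cluster $(X_{ki},Y_{ki})$ of size $m$. The blocks are independent and identically distributed. Dependence between sites within a block is arbitrary. We drop $i$ for a generic block.

Assume that $E(Y_k\mid X_k)=\mu_k(\beta)$ has entries $\dot\psi(x_{kj}^{\rm T}\beta)$, and let $A_k(\beta)$ be diagonal with entries $\ddot\psi(x_{kj}^{\rm T}\beta)$. Write $X_k\beta=Z_k\theta+U_k\gamma$, where $\theta\in\mathbb R^q$ is of interest and $\gamma$ may be high dimensional. For a working correlation $R$, the quasi decorrelated score of GWS is
$$g_k=(Z_k-U_kW)^{\rm T}A_k^{1/2}R^{-1}A_k^{-1/2}\{Y_k-\mu_k(\beta)\}.$$
With $B_k=A_k^{1/2}R^{-1}A_k^{1/2}$, the matrices $W$ and $J$ are defined by
$$\sum_kE\{(Z_k-U_kW)^{\rm T}B_kU_k\}=0,\qquad J=\sum_kE\{(Z_k-U_kW)^{\rm T}B_kZ_k\}.\tag{1}$$
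For a target $L\theta$, the influence of site $k$ is $\phi_k=LJ^{-1}g_k$. We assume $E\|\phi_k\|^2<\infty$ throughout.

2.2. *Subsampling with a shared seed.* Site $k$ bases its decision on a *signal* $S_k$, a specified function of its own cluster. The signal may be the whole cluster, as in GWS, or only the covariates.

A *scheme* consists of a seed $\omega$, which is any random element independent of the data, and weights $w_k=w_k(S_k,\omega)$ such that
$$w_k\ge0,\qquad E(w_k\mid S_k)=1,\qquad E\|w_k\phi_k\|^2<\infty.$$
Site $k$ sends its cluster if and only if $w_k>0$. Different blocks use independent seeds. Private randomization is included, since sites may use different parts of $\omega$. An *inverse probability* (IP) scheme has $w_k\in\{0,1/\pi_k(S_k)\}$. Put
$$V=E\Big\|\sum_kw_k\phi_k\Big\|^2,\qquad C=\sum_kP(w_k>0),\qquad \Phi=VC.$$
The expected subsample size is $r=nC$, and the covariance of $n^{-1}\sum_{i,k}w_{ki}\phi_{ki}$ has trace $\Phi/r$. Our criterion is therefore $\Phi$.

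Let $\tau_k^2=E(\|\phi_k\|^2\mid S_k)$. If the sites sample independently, the optimal probabilities are proportional to $\tau_k$. As $r/n\to0$ they give
$$\Phi_0=\Big(\sum_kE\tau_k\Big)^2.$$
With whole-cluster signals, this is the limiting value of the optimum in Theorems 2.2 and 3.2 of GWS.

Given pilot estimates $(\tilde\beta,\tilde W,\tilde R,\tilde J)$, let $\tilde g_{ki}$ and $\tilde\phi_{ki}$ be the plug-in versions of $g_{ki}$ and $\phi_{ki}$. Define
$$\hat\theta=\tilde\theta+\tilde J^{-1}\frac1n\sum_{i,k}w_{ki}\tilde g_{ki},\qquad \hat\Sigma=\frac r{n^2}\sum_i\Big(\sum_kw_{ki}\tilde\phi_{ki}\Big)^{\otimes2},$$
where $v^{\otimes2}=vv^{\rm T}$. We use the following conditions, with $r\to\infty$ and a fixed constant $M$.

(A.1) $K,m,q,L$ and the positive definite $R$ are fixed. The function $\psi$ is three times continuously differentiable, with $\ddot\psi>0$. The quantities $\|Z_k\|$, $\|U_kW\|$, $\|X_k\beta\|$, $E(\|Y_k\|^4\mid X_k)$ and $\|J^{-1}\|$ are at most $M$.

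(A.2) The pilot is independent of the $n$ blocks and their seeds. Let
$$\Delta_k=\|X_k(\tilde\beta-\beta)\|+\|U_k(\tilde W-W)\|+\|\tilde\theta-\theta\|+\|\tilde R-R\|+\|\tilde J-J\|.$$
With probability tending to one, the pilot is such that $\Delta_k\le M$ almost surely. Also, $E(\Delta_k^2\mid\text{pilot})=o_P(r^{-1/2})$.

(A.3) The scheme, which may depend on the pilot, satisfies $w_k\le Mn/r$ and $nC/r\to1$ in probability.

Assumption (A.1) allows the nuisance dimension to grow. For (A.2), the pilot can be computed from $r_0$ complete blocks set aside. A squared error of the usual lasso order $s\log p/r_0$, for sparsity $s$ and dimension $p$, permits $r_0=o(r)$ when $s\log p=o(\sqrt r)$. Assumption (A.3) holds for the schemes constructed in Section 3.

**THEOREM 2.1.** *Under (A.1)–(A.3),*
$$\sqrt r\,L(\hat\theta-\theta)=\frac{\sqrt r}{n}\sum_{i,k}w_{ki}\phi_{ki}+o_P(1).$$
*Let $\Sigma=(r/n)E\{(\sum_kw_k\phi_k)^{\otimes2}\mid\text{pilot}\}$. Then $\operatorname{tr}\Sigma=\Phi\{1+o_P(1)\}$ and $\hat\Sigma-\Sigma=o_P(1)$. For any fixed $v$ with $v^{\rm T}\Sigma v$ bounded away from zero in probability,*
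$$\sqrt r\,v^{\rm T}L(\hat\theta-\theta)\big/(v^{\rm T}\hat\Sigma v)^{1/2}\xrightarrow{d}N(0,1).$$

**REMARK 2.1.** In $\hat\Sigma$, contributions from the same block are added before squaring. The variance estimator for independent subsampling omits the resulting cross terms.

## 3. Optimal coordination.

For $k\ne l$, let $\kappa_{kl}=E(\phi_k^{\rm T}\phi_l\mid S_k,S_l)$ and $\kappa_{kl}^-=\max(-\kappa_{kl},0)$. Negative values of $\kappa_{kl}$ are opportunities for cancellation. We use one of two conditions.

(A.4) There are labels $\zeta_k=\zeta_k(S_k)\in\{-1,1\}$ with $\zeta_k\zeta_l\kappa_{kl}\le0$ almost surely for all $k\ne l$.

(A.4†) For each coordinate of the target, the corresponding coordinate of $\phi_k$ vanishes almost surely at all but at most two sites.

Assumption (A.4†) covers every two-site problem. Assumption (A.4) holds, with $\zeta_k=\operatorname{sign}(u_k)$, whenever
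$$\phi_k=\ell_ku_k,\qquad \ell_k^{\rm T}\ell_l\le0\quad(k\ne l),\tag{2}$$
for fixed vectors $\ell_k$ and scalars $u_k$ whose signs are determined by $S_k$. Here are three instances of (2).

(a) There are two sites and the target is scalar. Take $\ell_1=1$ and $\ell_2=-1$.

(b) Each site has its own regression coefficients, $\theta$ contains one coefficient per site, and $L\theta$ lists pairwise differences. Then $J$ is diagonal and $g_k$ is a multiple of the unit vector $e_k$. Take $\ell_k=Le_k$.

(c) The model is linear with a common $\gamma$, the target $\theta$ contains the site effects relative to site $K$, and $U_k$ includes an intercept and has the same mean at every site. Then (1) is solved by centering the site dummies. This gives $\ell_k=e_k$ for $k<K$, $\ell_K=-\mathbf 1$ and $u_k=\mathbf 1^{\rm T}R^{-1}(Y_k-X_k\beta)/\mathbf 1^{\rm T}R^{-1}\mathbf 1$.

None of these restricts the dependence between sites or requires a correct working correlation.

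For $a=(a_1,\ldots,a_K)$ with $a_k=a_k(S_k)\in[0,1]$, define
$$\mathcal E(a)=\sum_kE(a_k^2\tau_k^2)-\sum_{k\ne l}E(a_ka_l\kappa^-_{kl}),\qquad N(a)=\sum_kP(a_k<1),$$
$$H(t)=\inf_a\big\{t^{-2}\mathcal E(a)+N(a)\big\},\qquad \Psi=\frac14\Big\{\int_0^\infty H(t)\,dt\Big\}^2.\tag{3}$$
Define $H_{\rm IP}$ and $\Psi_{\rm IP}$ in the same way, with $a_k\in\{0,1\}$.

Lemma S.2 shows that (3) has minimizers $a_t^*$ that are nondecreasing and right-continuous in $t$. For $0<\epsilon<1$, let $a_t^\epsilon$ equal $0$ for $t<\epsilon$, $a_t^*$ for $\epsilon\le t<1/\epsilon$, and $1$ for $t\ge1/\epsilon$. Each $t\mapsto a^\epsilon_{k,t}(S_k)$ is then a distribution function.

Draw one uniform $\omega\in(0,1)$. Site $k$ uses $\omega_k=\omega$ if $\zeta_k=1$ and $\omega_k=1-\omega$ otherwise. For $0<\lambda\le\epsilon/2$, it assigns the weight
$$w_k=\int\frac{1\{\omega_k<\lambda t\}}{\lambda t}\,d_ta^\epsilon_{k,t}(S_k).\tag{4}$$
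The cost $C$ is proportional to $\lambda$, and every $r/n\le K\epsilon^2/2$ can be obtained.

**THEOREM 3.1.** *Suppose that (A.4) or (A.4†) holds.*

*(i) Every scheme has $\Phi\ge\Psi$. Every IP scheme has $\Phi\ge\Psi_{\rm IP}$.*

*(ii) Under (A.4), scheme (4) satisfies*
$$\Phi^{1/2}\le\Psi^{1/2}+\epsilon\{K+\mathcal E(1)\}/2.\tag{5}$$
*Hence the infimum of $\Phi$ over all schemes is $\Psi$. Likewise, its infimum over IP schemes is $\Psi_{\rm IP}$.*

*(iii) Under (A.4†), scheme (4) with all labels equal to one satisfies (5) with the right side multiplied by $\sqrt2$. Hence $\Psi\le\inf\Phi\le2\Psi$.*

*(iv) Suppose also that $E(\phi_k\mid S_1,\ldots,S_K)=0$ for all $k$. Allow $w_{ki}\ge0$ to depend on all $n$ signals at site $k$ and a global seed, with mean one given those signals and $E\|w_{ki}\phi_{ki}\|^2<\infty$. If $r$ clusters are sent on average, then $E\|n^{-1}\sum_{i,k}w_{ki}\phi_{ki}\|^2\ge\Psi/r$.*

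**REMARK 3.1.** Substituting $a_k=1\{\tau_k\le t\}$ in (3) and integrating gives, with $0/0=0$,
$$\Psi^{1/2}\le\Phi_0^{1/2}-\sum_{k<l}E\frac{\kappa_{kl}^-}{\max(\tau_k,\tau_l)}.$$
If all $\kappa_{kl}^-$ vanish, then $H(t)=\sum_kE\min(\tau_k^2/t^2,1)$ and $\Psi=\Phi_0$. Under (A.4), independent sampling is thus optimal exactly when all $\kappa_{kl}\ge0$ almost surely. With whole-cluster signals, this can fail even when the sites' data are independent.

**REMARK 3.2.** Part (iv) applies to covariate signals when the errors have mean zero given the covariates at all sites. In that case, stratifying or balancing within sites cannot beat $\Psi$ either.

Scheme (4) depends on the joint law of the sites. Under (2), it can be estimated as follows. Put $\tilde u_k=\ell_k^{\rm T}\tilde\phi_k/\|\ell_k\|^2$, and cut the real line at the multiples of $2^{-j}$ in $[-j,j]$. Use the cell containing $\tilde u_k$ as the signal and the sign of that cell as the label. Compute (3) and (4) from the empirical law of the vectors $\ell_k\tilde u_k$ in $r_0$ further pilot blocks, taking $a^*_t=1$ on empty cells. Choose $\lambda$ so that the estimated cost is $r/n$.

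**THEOREM 3.2.** *Suppose that (A.1), (A.2) and (2) hold, with known nonzero $\ell_k$. Suppose that the law of $(u_1,\ldots,u_K)$ does not depend on $n$ and has continuous marginals, that $r_0\to\infty$, and that $r/n\to0$. Let $\Psi$ be the bound for $S_k=u_k$. Given $\alpha>0$, fix $j$ sufficiently large and $\epsilon$ sufficiently small. Then the estimated scheme satisfies (A.3), and $\Phi\le\Psi+\alpha$ with probability tending to one.*

**REMARK 3.3.** With finitely many cells, minimizing $\mathcal E(a)$ subject to $a=1$ on a given set of cells is a convex quadratic program. Its value is submodular in that set, by (S.3) below. Each $H(t)$ can therefore be computed by submodular minimization. Atamtürk and Gómez (2018) exploit this structure for quadratic programs with indicator variables.

## 4. Efficiency study.

4.1. *Two Gaussian sites.* Let $\phi_1=u_1$, $\phi_2=-u_2$ and $S_k=u_k$, where $(u_1,u_2)$ is standard bivariate normal with correlation $\rho$. Table 1 evaluates two IP schemes that send a cluster when $\omega_k<\pi_k$, with labels $\zeta_k=\operatorname{sign}(u_k)$. Both rows are upper bounds for $\Psi/\Phi_0$.

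TABLE 1. *Exact limits of $\Phi/\Phi_0$ as $r/n\to0$*

| Probabilities | Formula | $\rho=0$ | $0.5$ | $0.9$ | $0.99$ |
|---|---|---|---|---|---|
| Proportional to $\tau_k$ | $\sqrt{(1-\rho)/2}$ | 0.707 | 0.500 | 0.224 | 0.071 |
| Uniform | $\{\pi(1-\rho)+\rho\arccos\rho-\sqrt{1-\rho^2}\}/2$ | 1.071 | 0.614 | 0.142 | 0.015 |

The seed reduces the variance by 29% even for independent sites. At $\rho=0.9$, coordinated uniform sampling is seven times as efficient as the best independent design.

4.2. *Strongly dependent sites.* Suppose that (2) holds with $S_k=u_k$, and that the target lists the differences along the edges of a connected graph $\mathcal G$ on $K\ge2$ sites:
$$\Big\|\sum_kx_k\ell_k\Big\|^2=\sum_{\{k,l\}\in\mathcal G}(x_k-x_l)^2.$$
Comparisons with a baseline region correspond to a star. Let $d_k$ be the degree of site $k$, and put $D=\sum_kd_k$.

(A.5) $u_k=F+\sigma\eta(F)\xi_k$, where the $\xi_k$ are independent standard normal variables, independent of $F$. The common shock $F$ has finite variance and a positive, continuous, symmetric density. The function $\eta$ is positive, even, bounded and nondecreasing on $[0,\infty)$, with a bounded continuous derivative.

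Thus the sites may disagree more during large episodes.

**THEOREM 4.1.** *In this setting, under (A.5), the following hold as $\sigma\to0$.*

*(i) $\Phi_0\to(E|F|\sum_k\sqrt{d_k})^2>0$.*

*(ii) There is $c>0$ such that, for small $\sigma$, IP schemes with $\pi_k=\min(1,\lambda\tau_k)$ have $\liminf_{\lambda\to0}\Phi\ge c\sigma$, however they are coordinated.*

*(iii) $\Psi_{\rm IP}/\sigma^2\to KD\,E\{\eta(F)^2\}$. Uniform sampling of the same blocks at all sites attains this limit.*

*(iv) $\Psi/\sigma^2\to KD\,\{E\eta(F)\}^2$. For a common uniform $\omega$ and $\lambda\sup\eta\le1$, this limit is attained by*
$$w_k=\frac1{u_k}\int_0^{u_k}\frac{1\{\omega<\lambda\eta(y)\}}{\lambda\eta(y)}\,dy.\tag{6}$$

**REMARK 4.1.** The ratio $E\{\eta(F)^2\}/\{E\eta(F)\}^2$ can be arbitrarily large, so inverse probability weighting has no efficiency guarantee. Under such weighting, a seed falling between two nearly equal probabilities leaves one fully weighted cluster without its partner. In (6), each increment of $u_k$ has its own weight, much as in the coupled-sum estimator of Rhee and Glynn (2015). The increments common to two sites then cancel exactly.

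## 5. Discussion.

For contrasts between sites observed at the same times, coordination can matter more than the choice of probabilities, and it changes which probabilities are best. Our comparisons are analytical. We have not run simulations or reanalyzed the Beijing data, for which serial dependence between blocks would also need attention.

The lower bound concerns nonnegatively weighted sums of site scores. It does not cover estimators that combine sites nonadditively. When signals contain responses, it also excludes designs that couple different blocks, which may do better. Finally, the optimum remains open for general targets at three or more sites, such as regional and seasonal effects taken together. Theorem 2.1 still provides inference for those targets.

## SUPPLEMENTARY MATERIAL

### S.1. Proof of Theorem 2.1.

Condition on the pilot. With probability tending to one, $\Delta_k\le M$ and the matrices $\tilde R^{-1}$ and $\tilde J^{-1}$ are bounded. Put $\delta^2=\sum_kE\Delta_k^2$, which is $o_P(r^{-1/2})$.

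Write $g_k=G_k(Y_k-\mu_k)$ and $\tilde g_k=\tilde G_k(Y_k-\tilde\mu_k)$. All linear predictors lie in a fixed compact set, so
$$\|\tilde G_k-G_k\|=O(\Delta_k),\qquad \tilde\mu_k-\mu_k=A_kX_k(\tilde\beta-\beta)+O(\Delta_k^2).$$
Since $G_kA_k=(Z_k-U_kW)^{\rm T}B_k$, the mean model and (1) give
$$\sum_kE(w_k\tilde g_k)=\sum_kE\tilde g_k=-J(\tilde\theta-\theta)+O(\delta^2).$$
By (A.3), $E(w_k^b\mid\text{data})\le(Mn/r)^{b-1}$ for $b\ge1$. Hence $E\|w_k(\tilde g_k-g_k)\|^2=O(n\delta^2/r)$, and
$$\frac1n\sum_{i,k}w_{ki}\tilde g_{ki}=\frac1n\sum_{i,k}w_{ki}g_{ki}-J(\tilde\theta-\theta)+O_P(\delta^2+\delta r^{-1/2}).$$
The first term on the right is $O_P(r^{-1/2})$. Also, $\tilde J^{-1}-J^{-1}=O(\delta)$ and $(I-\tilde J^{-1}J)(\tilde\theta-\theta)=O(\delta^2)$. This proves the expansion.

The vectors $T_i=(\sqrt r/n)\sum_kw_{ki}\phi_{ki}$ are independent and centered, with
$$\sum_iET_i^{\otimes2}=\Sigma=O(1),\qquad \sum_iE\|T_i\|^4=O(1/r).$$
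Lyapunov's theorem gives asymptotic normality, and Chebyshev's inequality gives $\sum_iT_i^{\otimes2}-\Sigma=o_P(1)$. The plug-in versions satisfy $\sum_iE\|\tilde T_i-T_i\|^2=O(\delta^2)$, so $\hat\Sigma-\Sigma=o_P(1)$ by Cauchy–Schwarz. Finally, $\operatorname{tr}\Sigma=\Phi\,r/(nC)$. ∎

### S.2. Two lemmas.

The representation in the first lemma is Khinchine's. The second adapts the lattice argument of Topkis (1978).

**LEMMA S.1.** *If $a$ is a distribution function on $(0,\infty)$, then $f_a(x)=\int_{(x,\infty)}t^{-1}da_t$ is a nonincreasing, right-continuous probability density on $(0,\infty)$. Every such density arises in this way. Moreover,*
$$\int_0^\infty f_af_b\,dx=\int_0^\infty a_tb_t\,t^{-2}dt,\qquad \{x:f_a(x)>0\}=\{x:a_x<1\}.\tag{S.1}$$

*Proof.* The function $f_a$ is a mixture of uniform densities on intervals $(0,t)$. Conversely, given $f$, the measure $da_t=-t\,df(t)$ has mass $\int f=1$ by Fubini's theorem, and $f_a=f$. For independent $T\sim a$ and $T'\sim b$,
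$$\int f_af_b=E\frac{\min(T,T')}{TT'}=E\frac1{\max(T,T')}=\int_0^\infty P(T\le t,\,T'\le t)\,t^{-2}dt.$$
Finally, $f_a(x)>0$ exactly when $P(T>x)>0$. ∎

For arbitrary labels, put
$$\mathcal E_\zeta(a)=\sum_{z=\pm1}E\Big\|\sum_k1\{\zeta_k=z\}a_k\phi_k\Big\|^2.$$
Consider (4) for any distribution functions $a_{k,t}$ supported on $[\epsilon,1/\epsilon]$. Then $w_k=\lambda^{-1}f_{a_k}(\omega_k/\lambda)$, which vanishes for $\omega_k\ge1/2$. Sites with different labels are therefore never selected together, and (S.1) gives
$$\lambda V=\int_0^\infty\mathcal E_\zeta(a_t)\,t^{-2}dt,\qquad C/\lambda=\int_0^\infty N(a_t)\,dt\in[K\epsilon,K/\epsilon].\tag{S.2}$$
In particular, $w_k\le1/(\lambda\epsilon)\le K/(\epsilon^2C)$.

**LEMMA S.2.** *The infimum in (3) is attained by a jointly measurable family $a_t^*$ that is nondecreasing and right-continuous in $t$. The same holds for $H_{\rm IP}$.*

*Proof.* Let $Q_t=\mathcal E+t^2N$. For real numbers,
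$$(x\vee x')(y\vee y')+(x\wedge x')(y\wedge y')\ge xy+x'y'.$$
The cross terms of $Q_t$ have nonpositive coefficients, and each remaining term involves one $a_k$. Hence, for every $t\ge0$,
$$Q_t(a\vee b)+Q_t(a\wedge b)\le Q_t(a)+Q_t(b).\tag{S.3}$$
Also, $Q_t$ is lower semicontinuous under almost sure convergence. This follows from dominated convergence for $\mathcal E$ and Fatou's lemma for $N$.

Choose $a^j$ with $Q_t(a^j)\le\inf Q_t+2^{-j}$. By (S.3) and induction,
$$Q_t(a^j\wedge\cdots\wedge a^{j'})\le\inf Q_t+2^{1-j}.$$
Letting $j'\to\infty$ and then $j\to\infty$ shows that $\liminf_ja^j$ is a minimizer. The minimizers are closed under $\vee$ and increasing limits. So one of them, say $a^{(t)}$, maximizes $\sum_kEa_k$, and it dominates every other minimizer almost surely.

Let $t<t'$, $a=a^{(t)}$ and $b=a^{(t')}$. Since $a$ minimizes $Q_t$ and $N(a)\le N(a\wedge b)$, we have $Q_{t'}(a)\le Q_{t'}(a\wedge b)$. By (S.3), $Q_{t'}(a\vee b)\le Q_{t'}(b)$. Thus $a\le b$ almost surely.

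Choose versions that are ordered everywhere for rational $t$. Set $a_t^*=\inf\{a^{(t')}:t'>t,\ t'\text{ rational}\}$, which is jointly measurable, nondecreasing and right-continuous. It minimizes $Q_t$ by lower semicontinuity, because $0\le Q_{t'}-Q_t\le K(t'^2-t^2)$. All these operations preserve $\{0,1\}$-valued functions. ∎

### S.3. Proof of Theorem 3.1.

We first compare $\mathcal E$ and $\mathcal E_\zeta$. Under (A.4), $-\kappa^-_{kl}=\kappa_{kl}1\{\zeta_k=\zeta_l\}$, so $\mathcal E=\mathcal E_\zeta$.

Under (A.4†), take all labels equal to one. Assign each coordinate of the target to one pair of sites outside which it vanishes. Let $\phi_k^{(l)}$ be the part of $\phi_k$ assigned to $\{k,l\}$, and put
$$\Gamma_{kl}=E\big(a_k^2\|\phi_k^{(l)}\|^2+a_l^2\|\phi_l^{(k)}\|^2\mid S_k,S_l\big)\ge2a_ka_l|\kappa_{kl}|.$$
Then
$$\mathcal E_\zeta(a)=\sum_{k<l}E(\Gamma_{kl}+2a_ka_l\kappa_{kl}),\qquad \mathcal E(a)=\sum_{k<l}E(\Gamma_{kl}-2a_ka_l\kappa^-_{kl}).$$
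Where $\kappa_{kl}\le0$, the two integrands agree and are nonnegative. Elsewhere, the first is at most $2\Gamma_{kl}$ and the second equals $\Gamma_{kl}$. Thus $0\le\mathcal E_\zeta\le2\mathcal E$.

Under either condition, $0\le H(t)\le H_{\rm IP}(t)\le\min\{K,\mathcal E(1)/t^2\}$. So $\Psi$ and $\Psi_{\rm IP}$ are finite.

*(i)* Take any scheme. For each signal value $s$, form the decreasing rearrangement
$$f_k(s,x)=\inf\{y\ge0:P(w_k(s,\omega)>y)\le x\},\qquad x>0.$$
It is jointly measurable and, in $x$, a nonincreasing right-continuous probability density. Let $a_{k,t}(s)$ be the distribution function given by Lemma S.1. The Hardy–Littlewood inequality states that
$$E\{w_k(s,\omega)w_l(s',\omega)\}\le\int_0^\infty f_k(s,x)f_l(s',x)\,dx.$$
The left side is nonnegative, and equality holds when $(k,s)=(l,s')$.

Expand $V$, discard the positive parts of the $\kappa_{kl}$, and apply this inequality to their negative parts. By (S.1),
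$$V\ge\int_0^\infty\mathcal E(a_t)\,t^{-2}dt,\qquad C=\int_0^\infty N(a_t)\,dt.$$
Fubini's theorem applies because the diagonal terms integrate to $E\|w_k\phi_k\|^2<\infty$ and $2E(a_ka_l\kappa^-_{kl})\le E(a_k^2\tau_k^2)+E(a_l^2\tau_l^2)$.

For every $\lambda>0$, a change of variable now gives
$$\lambda V+C/\lambda\ge\int_0^\infty\{t^{-2}\mathcal E(a_{\lambda t})+N(a_{\lambda t})\}\,dt\ge\int_0^\infty H(t)\,dt.$$
The infimum of the left side over $\lambda$ is $2\Phi^{1/2}$. For an IP scheme, $a_{k,t}=1\{\pi_k\le t\}$, so $H$ may be replaced by $H_{\rm IP}$.

*(ii) and (iii)* Let $I_1=\int\mathcal E(a_t^\epsilon)t^{-2}dt$ and $I_2=\int N(a^\epsilon_t)\,dt$. Splitting the range at $\epsilon$ and $1/\epsilon$ gives
$$2(I_1I_2)^{1/2}\le I_1+I_2\le K\epsilon+\int_0^\infty H(t)\,dt+\epsilon\,\mathcal E(1).$$
By (S.2), $\Phi=I_1I_2$ under (A.4), and $\Phi\le2I_1I_2$ under (A.4†). With the minimizers for $H_{\rm IP}$, each distribution in (4) is a point mass, so (4) is an IP scheme.

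*(iv)* Given all signals and the seed, the weights are fixed and the blocks are independent and centered. The mean square therefore equals $n^{-2}\sum_iV_i$, while $r=\sum_iC_i$, where $V_i$ and $C_i$ refer to block $i$. For that block, regard the global seed together with the signals of all other blocks as its seed. Part (i) gives $V_iC_i\ge\Psi$. By Cauchy–Schwarz, $\sum_iV_i\sum_iC_i\ge n^2\Psi$. ∎

### S.4. Proof of Theorem 3.2.

Let $H_j$ be the infimum in (3) over functions constant on the cells of the $j$th partition. Given $a$, define $a_k^j=1$ on cells where $P(a_k=1\mid\text{cell})>1/2$, and $a_k^j=E(a_k\mid\text{cell})$ elsewhere. By martingale convergence, $a_k^j\to a_k$ almost surely, and $a_k^j=1$ eventually at almost every point of $\{a_k=1\}$. Hence $\mathcal E(a^j)\to\mathcal E(a)$ and $\limsup N(a^j)\le N(a)$. It follows that $H_j\downarrow H$, and $\int H_j\to\int H$ by dominated convergence.

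Fix $j$ and $\epsilon$. Consider three versions of $(\mathcal E_\zeta,N)$ as functions of the cell values of $a$:

- the ideal version, with the cells and labels of $u_k$;
- the actual version, with the cells and labels of $\tilde u_k$ but the true $\phi_k$;
- the empirical version used to construct the scheme.

Each is determined by finitely many cell probabilities and second moments. As in Section S.1, $E\{(\tilde u_k-u_k)^2\mid\text{pilot}\}=o_P(1)$, and $\tilde u_k$ has a bounded conditional fourth moment with probability tending to one. The cut points have probability zero under the law of $u_k$. These facts and Chebyshev's inequality show that the three versions differ by $o_P(1)$, uniformly in $a$.

The empirical law satisfies (A.4), so Lemma S.2 supplies its monotone minimizers. The chosen $\lambda$ lies between $\epsilon r/(Kn)$ and $r/(K\epsilon n)$, and is eventually at most $\epsilon/2$. Applying (S.2) to the actual version gives $nC/r\to1$ in probability, and $w_k\le Kn/(\epsilon^2r)$. It also gives
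$$2\Phi^{1/2}\le\lambda V+C/\lambda\le\int_0^\infty H_j(t)\,dt+\epsilon\{K+\mathcal E(1)\}+o_P(1).$$
Taking $j$ large and $\epsilon$ small completes the proof. ∎

### S.5. Proofs for Section 4.

*Table 1.* For $\pi_k=\min(1/2,\lambda|u_k|)$, outside the truncation region exactly one cluster is sent with probability $\lambda|u_1-u_2|$. It contributes $\lambda^{-2}$ to $V$, whereas two clusters sent together cancel. Since $\lambda u_k^2/\pi_k\le|u_k|+2\lambda u_k^2$, dominated convergence gives $\Phi\to2E|u_1|\,E|u_1-u_2|$.

For uniform probabilities, $\Phi=4\{1-E(u_1u_2)^+\}$, where $E(u_1u_2)^+=\rho/2+(\sqrt{1-\rho^2}+\rho\arcsin\rho)/\pi$. Divide both expressions by $\Phi_0=8/\pi$.

*Theorem 4.1(i) and (ii).* Here $\tau_k=\sqrt{d_k}\,|u_k|$, which gives (i). For (ii), fix an edge $\{k,l\}$. When $\lambda\max(\tau_k,\tau_l)\le1$, exactly one of its two sites is selected with conditional probability at least $\lambda|\tau_k-\tau_l|$. On that event, $(w_ku_k-w_lu_l)^2\ge1/(\lambda^2D)$. Thus
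$$\liminf_{\lambda\to0}\Phi\ge D^{-1}\Phi_0^{1/2}\,E|\tau_k-\tau_l|.$$
If $d_k\ne d_l$, the last expectation has a positive limit. Otherwise, it is asymptotic to $\sigma\sqrt{d_k}\,E\eta(F)\,E|\xi_k-\xi_l|$.

*Upper bounds in (iii) and (iv).* The graph has $D/2$ edges. The common weight $1\{\omega<\lambda\}/\lambda$ gives $V=\sigma^2DE\{\eta(F)^2\}/\lambda$ and $C=K\lambda$.

For (6), monotonicity of $\eta$ gives $C=\lambda\sum_kE\eta(u_k)\to\lambda KE\eta(F)$. By Cauchy–Schwarz,
$$E\{(w_ku_k-w_lu_l)^2\mid u_k,u_l\}\le\frac{u_k-u_l}{\lambda}\int_{u_l}^{u_k}\frac{dy}{\eta(y)}.$$
Since $\eta\ge\eta(0)>0$, dominated convergence yields $\limsup V/\sigma^2\le DE\eta(F)/\lambda$.

*Lower bound in (iv).* We claim that, for every $t>0$,
$$\liminf_{\sigma\to0}H(\sigma t)\ge E\min\{D\eta(F)^2/t^2,K\}.\tag{S.4}$$
Problem (3) separates over the two labels. By symmetry, $H=2H^+$, where $H^+$ is the part with positive labels. Writing $h_k(x)=a_k(x)x^+$, the two terms of that part are
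$$\mathcal E^+=\sum_{\{k,l\}\in\mathcal G}E\{h_k(u_k)-h_l(u_l)\}^2,\qquad N^+=\sum_kP\{h_k(u_k)\ne u_k^+\}.$$
Take minimizers along a sequence $\sigma\to0$ that realizes the lower limit. Comparison with $a=0$ shows that $\mathcal E^+\le K\sigma^2t^2$.

Let $\bar h_k(x)$ and $v_k(x)$ be the mean and variance of $h_k(u_k)$ given $F=x$. By conditional independence,
$$\mathcal E^+=\sum_kd_kEv_k(F)+\sum_{\{k,l\}\in\mathcal G}E\{\bar h_k(F)-\bar h_l(F)\}^2.\tag{S.5}$$
Since $0\le h_k(x)\le x^+$, the functions $\bar h_k$ are continuously differentiable and locally bounded uniformly in $\sigma$. The family $N(x,\sigma^2\eta(x)^2)$ has Fisher information $\{1+2\sigma^2\eta'(x)^2\}/\{\sigma^2\eta(x)^2\}$. The Cramér–Rao inequality therefore gives
$$v_k(x)\ge\frac{\sigma^2\eta(x)^2\,\bar h_k'(x)^2}{1+2\sigma^2\sup\eta'^2}.\tag{S.6}$$

The density of $F$ is bounded below on compact sets, so the $\bar h_k'$ are bounded in $L^2$ on each such set. Along a subsequence, the $\bar h_k$ converge locally uniformly, and their derivatives converge weakly on compact sets. By (S.5) and connectedness, all sites have the same locally absolutely continuous limit $h$. Weak lower semicontinuity and (S.6) give
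$$\liminf\mathcal E^+/\sigma^2\ge D\,E\{\eta(F)^2h'(F)^2\}.$$
Also $Ev_k(F)\to0$, so $h_k(u_k)-u_k^+\to h(F)-F^+$ in probability. Consequently,
$$\liminf N^+\ge K\,P\{h(F)\ne F^+\}.$$
At almost every $x>0$, either $h(x)\ne x$ or $h'(x)=1$. The last two displays therefore imply (S.4).

Finally, $\int H(t)\,dt=\sigma\int H(\sigma t)\,dt$ and $\int_0^\infty\min(b/t^2,K)\,dt=2\sqrt{bK}$. Fatou's lemma gives $\liminf\Psi/\sigma^2\ge KD\{E\eta(F)\}^2$.

*Lower bound in (iii).* Repeat the argument with $a_k\in\{0,1\}$. Now $h_k(u_k)\{h_k(u_k)-u_k^+\}=0$, so the limit satisfies $h(x)\in\{0,x\}$ for all $x>0$. By continuity, either $h(x)=0$ throughout $(0,\infty)$ or $h(x)=x$ throughout. Hence
$$\liminf_{\sigma\to0}H_{\rm IP}(\sigma t)\ge\min\big[D\,E\{\eta(F)^2\}/t^2,\,K\big].$$
Integrating as before gives $\liminf\Psi_{\rm IP}/\sigma^2\ge KD\,E\{\eta(F)^2\}$. ∎

## REFERENCES

ATAMTÜRK, A. and GÓMEZ, A. (2018). Strong formulations for quadratic optimization with M-matrices and indicator variables. *Mathematical Programming* **170** 141–176.

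BRANCHINI, N. and ELVIRA, V. (2024). Generalizing self-normalized importance sampling with couplings. arXiv:2406.19974.

BREWER, K. R. W., EARLY, L. J. and JOYCE, S. F. (1972). Selecting several samples from a single population. *Australian Journal of Statistics* **14** 231–239.

COHEN, E. and KAPLAN, H. (2013). What you can do with coordinated samples. *RANDOM 2013*. arXiv:1206.5637.

GAO, J., WANG, L. and SHAO, J. Distributed subsampling and quasi decorrelated score for cluster data: an application to Beijing multi-site air quality. Manuscript submitted to *The Annals of Applied Statistics*.

LI, C., ZHANG, J. and YUAN, X. (2026). Optimal Poisson subsampling for quantile regression with large-scale longitudinal data. arXiv:2606.23363.

RHEE, C.-H. and GLYNN, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research* **63** 1026–1043.

SCHADEN, D. and ULLMANN, E. (2020). On multilevel best linear unbiased estimators. *SIAM/ASA Journal on Uncertainty Quantification* **8** 601–635.

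SURESH, A. T., SUN, Z., RO, J. H. and YU, F. (2022). Correlated quantization for distributed mean estimation and optimization. arXiv:2203.04925.

TOPKIS, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research* **26** 305–321.

WANG, H., ZHU, R. and MA, P. (2018). Optimal subsampling for large sample logistic regression. *Journal of the American Statistical Association* **113** 829–844.

YU, J., WANG, H., AI, M. and ZHANG, H. (2022). Optimal distributed subsampling for maximum quasi-likelihood estimators with massive data. *Journal of the American Statistical Association* **117** 265–276.

ZHANG, H. and WANG, H. (2021). Distributed subdata selection for big data via sampling-based approach. *Computational Statistics and Data Analysis* **153** 107072.
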